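\documentclass[10pt]{amsart}
\usepackage[left=1.25in,right=1.25in,top=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bk}{\bs{k}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bz}{\bs{z}}
\newcommand{\vPhi}{\mathbf{\Phi}}
\newcommand{\hPhi}{\widehat{\mathbf{\Phi}}}
\newcommand{\tPhi}{\widetilde{\mathbf{\Phi}}}
\newcommand{\Null}{\mathcal{N}}

\title[Coherence bounds for gradient enhanced $\ell_1$-minimization]
{An elementary proof of the coherence bounds for gradient enhanced
$\ell_1$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Guo, Narayan and Zhou on gradient
enhanced $\ell_1$-minimization for Jacobi expansions with Chebyshev sampling.
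The original argument quotes an inequality of Erd\'elyi, Magnus and Nevai, whose
proof goes through generalized Christoffel functions. We obtain that inequality,
with a smaller constant, by integrating one energy identity from the point where
the weighted polynomial is largest. The gradient enhanced coherence bound then
holds without its extra factor. The strict inclusion of nullspaces follows by
differentiating a polynomial of least degree that vanishes on the samples.
\end{abstract}

\maketitle

\section{Introduction}

A common task in uncertainty quantification is to approximate a function of $d$
random inputs from a small number of expensive simulations. One expands the
function in polynomials that are orthonormal for the law of the inputs
\cite{XK}. If this polynomial chaos expansion (PCE) is nearly sparse, its
coefficients can be found by $\ell_1$-minimization \cite{DO,RW}. The sample
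size that guarantees recovery depends on a coherence parameter, which is a
weighted supremum of the squared basis functions.

Many solvers also return gradients, and several works analyze the use of these
additional data \cite{PHD,GNZ,AS}. Peng, Hampton and Doostan \cite{PHD}
compared coherences and nullspaces, with and without gradients, for Hermite
expansions. Guo, Narayan and Zhou \cite[Theorem 3.1]{GNZ} treated Jacobi
expansions with Chebyshev sampling. Already for $d=1$, their theorem contains
the inequality
\begin{equation}\label{eq:EMN}
 \pi\sqrt{1-x^2}\,\rho^{(\alpha,\beta)}(x)\,p_k^{(\alpha,\beta)}(x)^2
 \le 2e\Big(2+\sqrt{\alpha^2+\beta^2}\Big),
 \qquad |x|<1,\quad \alpha,\beta\ge-\tfrac12,
\end{equation}
for the orthonormal polynomials of the Jacobi density $\rho^{(\alpha,\beta)}$.
This inequality carries all of the analytic difficulty, and \cite{GNZ} quotes it
from Erd\'elyi, Magnus and Nevai \cite{EMN}. The proof in \cite{EMN} combines
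bounds for generalized Christoffel functions with estimates of Jacobi
polynomials in terms of Christoffel functions.

Later work on \eqref{eq:EMN} has aimed at a better order of growth in $\alpha$
and $\beta$. Krasikov \cite{K1,K2} obtained it for $k\ge6$ and
$\alpha,\beta\ge(1+\sqrt2)/4$. Recently Bai and Li \cite{BL} reached all
degrees and parameters, and so settled the conjecture made in \cite{EMN}. Their
proof builds on \cite{K1,HS}, and its constant is too large to give
\eqref{eq:EMN} for moderate parameters.

Our contribution is a complete proof of the theorem of \cite{GNZ} in about two
pages, including a proof of \eqref{eq:EMN}. The latter uses the Jacobi
differential equation, the reality of the zeros, and one-variable calculus. It
works with a single polynomial and needs no Christoffel functions, complex
analysis or gamma function estimates. We also prove the strictness of the
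nullspace inclusion, which is asserted but not argued in \cite{GNZ}.

The tools have precedents. Energy functions for the Jacobi equation are the
basis of Sonin's method \cite[Chapter VII]{Sz}, and our identity is a
one-dimensional multiplier identity of Rellich type. Logarithmic concavity
(Laguerre's inequality) is used together with Sonin functions to study the
maxima of weighted Jacobi polynomials in \cite{K2,Li}. The averaging that leads
from one variable to several is that of \cite{GNZ}. The least degree argument
is borrowed from the solution of the joints problem \cite{KSS,Q}.

Section 2 fixes notation, and Section 3 states the theorem. Section 4 compares
the statement with the one printed in \cite{GNZ}, Section 5 works out an
example, and Section 6 concludes. The proofs are in Appendix A.

\section{Preliminaries}

\subsection{Jacobi polynomial chaos expansions}
For $\alpha,\beta\ge-\frac12$, let $\rho^{(\alpha,\beta)}$ be the probability
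density on $(-1,1)$ proportional to $(1-x)^\alpha(1+x)^\beta$. The Chebyshev
density is $\rho_c(x)=1/(\pi\sqrt{1-x^2})$. Let $p_k^{(\alpha,\beta)}$ be the
orthonormal polynomial of degree $k$ for $\rho^{(\alpha,\beta)}$, with positive
leading coefficient. Its $k$ zeros lie in $(-1,1)$ \cite[Theorem 3.3.1]{Sz}.
By \cite[(4.21.7) and (4.3.3)]{Sz},
\begin{equation}\label{eq:derivative}
\begin{aligned}
 \frac{d}{dx}\,p_k^{(\alpha,\beta)}
   &=\gamma(k,\alpha,\beta)\,p_{k-1}^{(\alpha+1,\beta+1)},\\
 \gamma(k,\alpha,\beta)^2
   &=k(k+\alpha+\beta+1)\,
     \frac{(\alpha+\beta+2)(\alpha+\beta+3)}{4(\alpha+1)(\beta+1)},
\end{aligned}
\end{equation}
where $p_{-1}=0$.

Given $\bs\alpha,\bs\beta\in[-\frac12,\infty)^d$, we form the products
\[
 \rho^{(\bs\alpha,\bs\beta)}(\bx)=\prod_{j=1}^d\rho^{(\alpha_j,\beta_j)}(x_j),
 \qquad \rho_c(\bx)=\prod_{j=1}^d\rho_c(x_j),
 \qquad \psi_{\bk}(\bx)=\prod_{j=1}^d p_{k_j}^{(\alpha_j,\beta_j)}(x_j).
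\]
Put $\Lambda=\{\bk\in\mathbb N_0^d: k_1+\dots+k_d\le n\}$ and $M=|\Lambda|$.
The functions $\psi_{\bk}$, $\bk\in\Lambda$, are a basis of the space $T_n^d$
of polynomials of total degree at most $n$.

\subsection{Compressed sensing with Chebyshev sampling}
Let $\Xi=\{\bz^{(1)},\dots,\bz^{(N)}\}$ consist of $N\ge1$ independent samples
from $\rho_c$. The measurement matrix $\vPhi\in\mathbb R^{N\times M}$ has
entries $\psi_{\bk}(\bz^{(i)})$, and it is called under-sampled if $N<M$. The
standard approach minimizes $\|\mathbf c\|_1$ among the coefficient vectors for
which $\vPhi\mathbf c$ matches the sampled values. With the preconditioning
weight $w_0=(\rho^{(\bs\alpha,\bs\beta)}/\rho_c)^{1/2}$, its coherence parameter
is
\[
 \mu_L(\vPhi)=\sup_{\bk\in\Lambda,\ \bz\in\Xi}
 \big(w_0(\bz)\,\psi_{\bk}(\bz)\big)^2 .
\]

\section{The gradient enhanced approach for Jacobi expansions}

We recall the construction of \cite{GNZ}. Let $\partial_0$ be the identity and
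let $\gamma_{\bk,0}=1$. For $1\le j\le d$, with $\bs e_j$ the $j$th unit vector,
put
\[
 \partial_j=\frac{\partial}{\partial x_j},\qquad
 w_j=\bigg(\frac{\rho^{(\bs\alpha+\bs e_j,\bs\beta+\bs e_j)}}{\rho_c}\bigg)^{1/2},
 \qquad \gamma_{\bk,j}=\gamma(k_j,\alpha_j,\beta_j).
\]
The matrix $\tPhi\in\mathbb R^{N(d+1)\times M}$ has the entry
$\partial_j\psi_{\bk}(\bz^{(i)})$ in row $(j,i)$ and column $\bk$, where
$0\le j\le d$ and $1\le i\le N$. The gradient enhanced design matrix is
$\hPhi=\mathbf W\tPhi\mathbf P$, with diagonal factors
\[
 \mathbf W_{(j,i),(j,i)}=w_j(\bz^{(i)}),\qquad
 \mathbf P_{\bk,\bk}=\bigg(\sum_{j=0}^d\gamma_{\bk,j}^2\bigg)^{-1/2}.
\]
Thus a vector $\mathbf c$ in the domain of $\hPhi$ represents the polynomial with
PCE coefficients $\mathbf P\mathbf c$. The coherence parameter of $\hPhi$ is
\[
 \beta_L(\hPhi)=\sup_{\bk\in\Lambda,\ \bz\in\Xi}\ \mathbf P_{\bk,\bk}^2
 \sum_{j=0}^d\big(w_j(\bz)\,\partial_j\psi_{\bk}(\bz)\big)^2 .
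\]
The following is the main theorem of \cite{GNZ}, with smaller constants. We
write $\Null(\cdot)$ for the nullspace of a matrix.

\begin{theorem}\label{th:main}
For all $d\ge1$, $n\ge0$ and $\bs\alpha,\bs\beta\in[-\frac12,\infty)^d$, both
$\mu_L(\vPhi)$ and $\beta_L(\hPhi)$ are at most
\begin{equation}\label{eq:main}
 K:=\prod_{j=1}^d\sqrt2\,\pi\big(2+\max\{\alpha_j,\beta_j,0\}\big)
 \ <\ \prod_{j=1}^d 2e\Big(2+\sqrt{\alpha_j^2+\beta_j^2}\Big).
\end{equation}
Moreover, whenever $\Xi\subset(-1,1)^d$, and hence almost surely,
\begin{equation}\label{eq:null}
 \mathbf P\,\Null(\hPhi)\subset\Null(\vPhi),
\end{equation}
and the inclusion is strict if $\vPhi$ is under-sampled.
\end{theorem}

The proof is given in Appendix \ref{sec:proof}.

\section{Further discussions}

In \cite{GNZ}, $\mu_L$ is bounded by the right side of \eqref{eq:main}, and
$\beta_L$ by the same quantity multiplied by
\[
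 C=\max_{1\le j\le d}
 \frac{2+\sqrt{(\alpha_j+1)^2+(\beta_j+1)^2}}{2+\sqrt{\alpha_j^2+\beta_j^2}} .
\]
Each ratio is at least $1$, because $y+1\ge|y|$ for $y\ge-\frac12$, and it
equals $1$ when $\alpha_j=\beta_j=-\frac12$. By the triangle inequality each
ratio is at most $1+\sqrt2/2$, with equality when $\alpha_j=\beta_j=0$. So
Theorem \ref{th:main} gives both estimates of \cite{GNZ}, with the stated
properties of $C$, and shows that the factor $C$ can be dropped.

At three points the formulas in Section 3.2 of \cite{GNZ} differ from what is
used in the proof there. We have followed the proof each time.
\begin{itemize}
\item The parameter $\mu_L$ includes the weight $w_0$. Without it there is no
bound independent of the degree, since $p_k^{(0,0)}(1)^2=2k+1$.
\item The columns in $\beta_L$ are multiplied by $\mathbf P_{\bk,\bk}$, as the
definition of $\hPhi$ requires. One display in \cite{GNZ} has the reciprocal.
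\item The nullspace inclusion is printed in \cite{GNZ} without $\mathbf P$, but
is derived up to an invertible factor on the right of the matrix. We have made
this factor explicit in \eqref{eq:null}. The inclusion is false without it, as
the next section shows.
\end{itemize}

We do not claim that $K$ is sharp. Its factors grow linearly in the parameters,
as in \eqref{eq:EMN}, whereas \cite{BL} gives square root growth.

\section{An example}

Take the Legendre basis with $d=1$, $n=2$ and one sample $z\in(-1,1)$. Then
$\mathbf P^{-1}=\operatorname{diag}(1,2,\sqrt{10})$. The space $\Null(\vPhi)$
represents the multiples of $x-z$ in $T_2^1$ and has dimension two. Its subspace
$\mathbf P\Null(\hPhi)$ is spanned by the coefficient vector $\mathbf c$ of
\[
 (x-z)^2=\big(z^2+\tfrac13\big)-2zx+\big(x^2-\tfrac13\big).
\]
The vector $\mathbf P^{-1}\mathbf c$ lies in $\Null(\hPhi)$ but never in
$\Null(\vPhi)$, because
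\[
 \vPhi\mathbf P^{-1}\mathbf c
 =\big(z^2+\tfrac13\big)-4z^2+\sqrt{10}\,\big(z^2-\tfrac13\big)
 =(\sqrt{10}-3)z^2-\tfrac13(\sqrt{10}-1)<0 .
\]

\section{Conclusion}

For Jacobi expansions with Chebyshev sampling, one energy identity gives a common
coherence bound for the standard and the gradient enhanced approach. The bound
is independent of the degree and is smaller than those of \cite{GNZ}. In the
under-sampled case, gradient data reduce the nullspace for every choice of
interior samples.

\appendix
\section{Proofs}

We first prove a univariate estimate that implies \eqref{eq:EMN}.

\begin{lemma}\label{le:main}
Let $q_k^{(\alpha,\beta)}=(\rho^{(\alpha,\beta)}/\rho_c)^{1/2}\,
p_k^{(\alpha,\beta)}$, extended continuously to $[-1,1]$. For all
$\alpha,\beta\ge-\frac12$, $k\ge0$ and $|x|\le1$,
\[
 q_k^{(\alpha,\beta)}(x)^2\le\sqrt2\,\pi\big(1+\max\{\alpha,\beta,1\}\big).
\]
\end{lemma}

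\begin{proof}
Put
\[
 a=\alpha+\tfrac12,\qquad b=\beta+\tfrac12,\qquad \nu=2k+a+b,\qquad
 m=\max\{a,b,\tfrac32\}.
\]
For $0\le t\le\pi/2$ write $s=\sin t$, $c=\cos t$ and
\[
 u(t)=q_k^{(\alpha,\beta)}(\cos2t)
     =\kappa\,s^ac^b\,p_k^{(\alpha,\beta)}(\cos 2t),
\]
where $\kappa>0$ is a constant. Orthonormality and the Jacobi differential
equation \cite[(4.24.2), with $\theta=2t$]{Sz} read
\begin{equation}\label{eq:ode}
 \int_0^{\pi/2}u^2\,dt=\frac\pi2,\qquad u''+Qu=0,\qquad
 Q=\nu^2-\frac{a(a-1)}{s^2}-\frac{b(b-1)}{c^2}.
\end{equation}
Let $U=u(t_0)^2$ be the maximum of $u^2$. We must show that
$U\le\sqrt2\,\pi(m+\frac12)$.

Suppose first that $k=0$. If $\nu=0$, then $u=1$. Otherwise $u^{1/\nu}$ is a
multiple of a weighted geometric mean of $s$ and $c$, so it is concave. It
therefore lies above the tent function on $[0,\pi/2]$ with the same value at its
peak $t_0$. Raising to the power $2\nu$ and averaging gives $1\ge U/(2\nu+1)$.
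Hence $U\le4m+1$, which suffices because $4<\sqrt2\,\pi$.

Now let $k\ge1$. The reflection $t\mapsto\pi/2-t$ exchanges $a$ and $b$, so we may
assume $t_0\le\pi/4$. The case $t_0=0$ can occur only if $a=0$. Then $u$ is
smooth and even near $0$, and the terms below that are singular at $s=0$ have
coefficient zero and are omitted. In all cases $u'(t_0)=0$. Write $s_0,c_0$ for
the values of $s,c$ at $t_0$.

\smallskip
\emph{Step 1: the position of the maximum.}
Each zero $\cos2\tau$ of $p_k^{(\alpha,\beta)}$ contributes to $u$ the factor
$\cos2t-\cos2\tau=-2\sin(t-\tau)\sin(t+\tau)$. Since
$-(\log|\sin|)''=1/\sin^2\ge1$ and $u'(t_0)=0$,
\[
 Q(t_0)=-\frac{u''(t_0)}{u(t_0)}=-(\log|u|)''(t_0)
 \ge\frac a{s_0^2}+\frac b{c_0^2}+2 .
\]
By the formula for $Q$, this says that
\begin{equation}\label{eq:position}
 \frac{a^2}{s_0^2}+\frac{b^2}{c_0^2}\le\nu^2-2 .
\end{equation}

\smallskip
\emph{Step 2: the energy identity.}
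Define
\[
 E=c\,\Big(u'^2+\big(Q-\tfrac12\big)u^2\Big)+s\,uu'.
\]
When we differentiate and use $u''=-Qu$, the terms in $u'^2$ and $uu'$ cancel.
The multiplier $c$ is chosen so that the terms in $b(b-1)$ cancel too:
\begin{equation}\label{eq:energy}
 E'=\Big(cQ'-2sQ+\frac s2\Big)u^2
   =\Big(\frac{2a(a-1)}{s^3}-\big(2\nu^2-\tfrac12\big)s\Big)u^2 .
\end{equation}
Near $\pi/2$ we have $u=c^bg$, with $g$ smooth and $g'(\pi/2)=0$. Thus
$u'=-b\,c^{b-1}g+O(c^{b+1})$, and
\[
 E=\big(b^2-b(b-1)-b\big)c^{2b-1}g^2+O(c^{2b+1})=O(c^{2b+1}).
\]
So $E\to0$ as $t\to\pi/2$.

\smallskip
\emph{Step 3: integration from the maximum.}
The singular term in \eqref{eq:energy} is negative when $0<a<1$. To offset it,
put
\[
 \delta=\max\{a(1-a),0\},\qquad F=E-\delta\,U\,\frac{c}{s^2}.
\]
On $(t_0,\pi/2)$ we have $-(c/s^2)'=2/s^3-1/s>0$ and $U\ge u^2$. Also
$\delta/s\le a/s_0\le\nu$ by \eqref{eq:position}. Therefore
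\[
 F'\ge\Big(\frac{2\,(a(a-1)+\delta)}{s^3}-2\nu^2-\frac\delta s\Big)u^2
   \ge-(2\nu^2+\nu)\,u^2 .
\]
Since $F\to0$ at $\pi/2$, integration and \eqref{eq:ode} give
\begin{equation}\label{eq:upper}
 F(t_0)\le\pi\big(\nu^2+\tfrac\nu2\big).
\end{equation}
On the other hand, $m\ge\max\{a,b,1\}$ implies
$a(a-1)+\delta\le(1-\frac1m)a^2$ and $b(b-1)\le(1-\frac1m)b^2$. Using
$u'(t_0)=0$, then \eqref{eq:position}, and finally $m\ge\frac32$ and
$c_0\ge1/\sqrt2$, we get
\begin{align*}
 F(t_0)&=c_0U\Big(\nu^2-\frac{a(a-1)+\delta}{s_0^2}
                 -\frac{b(b-1)}{c_0^2}-\frac12\Big)\\
       &\ge c_0U\Big(\nu^2-\Big(1-\frac1m\Big)(\nu^2-2)-\frac12\Big)
        \ge\frac{U\nu^2}{\sqrt2\,m}.
\end{align*}
Together with \eqref{eq:upper} and $m\le\nu$, this yields
$U\le\sqrt2\,\pi\big(m+\frac m{2\nu}\big)\le\sqrt2\,\pi(m+\frac12)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
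The inequality in \eqref{eq:main} holds because $\sqrt2\,\pi<2e$. By Lemma
\ref{le:main}, the squares of $q_k^{(\alpha,\beta)}$ and
$q_k^{(\alpha+1,\beta+1)}$ are both at most
$\sqrt2\,\pi(2+\max\{\alpha,\beta,0\})$. By \eqref{eq:derivative}, with
$q_{-1}=0$,
\[
 w_0\psi_{\bk}=\prod_{l=1}^d q_{k_l}^{(\alpha_l,\beta_l)}(x_l),\qquad
 w_j\,\partial_j\psi_{\bk}
 =\gamma_{\bk,j}\,q_{k_j-1}^{(\alpha_j+1,\beta_j+1)}(x_j)
  \prod_{l\ne j}q_{k_l}^{(\alpha_l,\beta_l)}(x_l)\quad(j\ge1).
\]
Hence $(w_j\,\partial_j\psi_{\bk})^2\le\gamma_{\bk,j}^2K$ on $[-1,1]^d$ for
$0\le j\le d$. The case $j=0$ gives $\mu_L(\vPhi)\le K$. Summing over $j$ and
multiplying by $\mathbf P_{\bk,\bk}^2$ gives $\beta_L(\hPhi)\le K$.

If $\Xi\subset(-1,1)^d$, then $\mathbf W$ is invertible. Identifying polynomials
with their PCE coefficients, we have
\[
 \Null(\vPhi)=\{f\in T_n^d: f|_\Xi=0\},\qquad
 \mathbf P\,\Null(\hPhi)=\Null(\tPhi)
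 =\{f\in T_n^d: f|_\Xi=0,\ \nabla f|_\Xi=0\},
\]
which proves \eqref{eq:null}. If $N<M$, then $\Null(\vPhi)\ne\{0\}$, and we choose
a nonzero $f\in\Null(\vPhi)$ of least total degree. Since $f$ has a zero, it is
not constant, so $\partial_jf$ is a nonzero polynomial for some $j\ge1$. Its
degree is smaller than that of $f$, so it does not vanish on all of $\Xi$. Thus
$f\notin\mathbf P\,\Null(\hPhi)$, and the inclusion is strict. \qed

\end{document}
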